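\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\poly}{\mathrm{poly}}

\title{From Regular Semantics to Normal Defaults:\\
A Short Proof for Theories Having Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liberatore proved that a finite propositional default theory that has
an extension under a regular semantics can be translated into a normal
default theory of polynomial size with the same extensions, once new
variables are forgotten. We give a short proof. Apart from defaults
that choose literals, our translation uses a single default, and no
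default has a precondition. A variant of the construction shows that
polynomial size cannot be improved to polynomial time unless
$\Sigma^p_2=\Delta^p_2$.
\end{abstract}

\section{Introduction}

In Reiter's default logic \cite{Rei80}, applying defaults one after
another can lead to a dead end. Consider the theory
\[
\left\langle \left\{ \frac{:p}{p},\ \frac{:\neg p}{\neg p},\
\frac{:\neg p}{\false} \right\}, \emptyset \right\rangle .
\]
The first default produces the extension $\Cn(p)$. The second is just
as applicable at the start, but it leaves the third applicable too, and
no extension results. A semantics without dead ends is called
\emph{fail-safe}. Justified and constrained default logic
\cite{Luk88,DSJ94} are fail-safe, and so is Reiter's logic on normal
defaults.

Liberatore \cite{Lib04} asked what is lost by excluding dead ends. His
main theorem (Theorem~2 of that paper) says that succinctness is not.
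Under any \emph{regular} semantics, a class that includes all those
just named, a theory having extensions has a normal translation of
polynomial size with the same extensions over the original variables.
His proof makes the normal theory act out the original one. Five
families of defaults fire in three phases, kept in order by control
variables in their preconditions. They build a sequence of defaults,
test it, and output either its extension or a fallback formula $F$.
Seven lemmas follow the run through these phases.

We show that no run has to be acted out. An extension has a short
certificate, and a wrong certificate has a short refutation. There is
therefore a formula $R$ that is consistent with exactly the wrong
certificates. If $G$ expresses the extension that a certificate names,
the whole translation is
\[
\left\langle
\left\{ \frac{:l}{l} \;\middle|\;
l \mbox{ a literal over the certificate variables} \right\}
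\cup \left\{ \frac{:R\wedge F}{R\wedge F} \right\},\
G\vee(R\wedge F) \right\rangle .
\]
Each extension fixes a certificate. If the certificate is wrong, the
last default applies and yields $F$. If it is right, $R$ is false and
the background theory yields $G$. As in \cite{Lib04}, the theorem
follows by taking an extension of the original theory for $F$.

The proof has two lemmas, one constructing $R$ and one checking these
two cases. Its only outside ingredient is the conversion of
polynomial-time algorithms into circuits, which the original proof also
uses. It gives slightly more than the original, since the defaults it
produces have no preconditions.

We also reprove the accompanying impossibility results, by changing the
last default to $\frac{:R}{\false}$ and dropping the background theory.
In particular, if Reiter theories having extensions can be translated
in polynomial time into a fail-safe semantics with the same skeptical
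consequences, then $\Sigma^p_2=\Delta^p_2$. The conclusion in
\cite{Lib04} is $\Sigma^p_2\cap\Pi^p_2=\Delta^p_2$.

\section{Definitions}

\subsection{Default Logics}

The setting is that of \cite{Lib04}, which builds on
\cite{AS94,FM94}. Formulae are propositional, and a finite set of
formulae is identified with its conjunction. A \emph{default theory}
$T=\langle D,W\rangle$ consists of a consistent formula $W$ and a set
$D=\{d_1,\ldots,d_m\}$ of defaults
$d_i=\frac{\alpha_i:\beta_i}{\gamma_i}$, with precondition $\alpha_i$,
justification $\beta_i$ and consequence $\gamma_i$. A default is
\emph{normal} if $\beta_i=\gamma_i$. It has \emph{no precondition} if
$\alpha_i=\true$, which is then omitted. For a sequence $\Pi$ of
defaults, $\cons(\Pi)$ is the set of their consequences.

\begin{definition}
A sequence $\Pi$ of distinct defaults of $T$ is a \emph{process} if
$W\wedge\cons(\Pi)$ is consistent and each precondition in $\Pi$
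follows from $W$ and the consequences of the earlier defaults.
\end{definition}

A semantics specifies which processes are \emph{successful} and which
are \emph{closed}. We call a process \emph{selected} if it is both. The
\emph{extensions} of $T$ are the deductive closures
$\Cn(W\wedge\cons(\Pi))$ for selected $\Pi$. We write $T\models q$, and
call $q$ a \emph{skeptical} consequence, if every extension entails
$q$.

In Reiter's semantics, $\Pi$ is successful if each of its
justifications is consistent with $W\wedge\cons(\Pi)$. It is closed if
no default outside $\Pi$ has its precondition entailed by that formula
and its justification consistent with it. Normal theories produced by
our translations are evaluated in this semantics.

A semantics is \emph{regular} if it meets two requirements. First, the
empty process and all prefixes of successful processes are successful.
Second, successfulness and closure are computed in polynomial time from
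the outcomes of consistency tests, which are built from $T$ and $\Pi$
and ignore the order of $\Pi$. As in the complexity bounds of
\cite{Lib04}, the tests are understood to be constructible in
polynomial time. Checking that $\Pi$ is a process takes at most $m+1$
more tests, so every regular semantics has the following property.

\begin{itemize}
\item[($*$)] Given $T$ and $\Pi$, one can decide in polynomial time,
with an oracle for consistency, whether $\Pi$ is a process and, if so,
whether it is successful and whether it is closed.
\end{itemize}

\begin{definition}
A regular semantics is \emph{fail-safe} if every successful process, in
every theory, can be continued to a selected one.
\end{definition}

\subsection{Translations}

Translations may add variables. Two formulae or theories are
\emph{var-equivalent} on an alphabet $X$ if they entail the same
formulae over $X$. We need one instance of this notion.

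\begin{itemize}
\item[($\dagger$)] If $\phi$ is over $X$, and $\psi$ is consistent and
has no variable in $X$, then $\psi\wedge\phi$ is var-equivalent to
$\phi$ on $X$.
\end{itemize}

This holds because every model of $\phi$ over $X$ extends to a model of
$\psi\wedge\phi$.

Let $X$ be the alphabet of $T$. A translation $T\mapsto T'$ is

\begin{description}
\item[consequence-preserving] if $T$ and $T'$ have the same skeptical
consequences over $X$;

\item[faithful] if every extension of either theory is var-equivalent
on $X$ to some extension of the other;

\item[process-preserving] if $T'$ has defaults $d_1',\ldots,d_m'$ and
the map $d_i\mapsto d_i'$ carries the selected processes of $T$ onto
those of $T'$.
\end{description}

Faithful translations preserve consequences. This notion of
faithfulness is the one formally defined and established in
\cite{Lib04}. It does not require a bijection between extensions; see
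\cite[Definitions 3 and 4]{Lib07} for the distinction. A translation is
\emph{polysize} if its output has polynomial size, however long it
takes to compute. Table~\ref{results} lists what we prove.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
Preserved & Polynomial time & Polysize & Theorems \\
\hline
Consequences, asking $a\vee q$ for $q$ & yes & yes & \ref{almost} \\
Consequences & no & yes & \ref{main}, \ref{time} \\
Extensions & no & yes & \ref{main}, \ref{time} \\
Processes & no & no & \ref{processes}
\end{tabular}
\caption{Translations of theories having extensions. ``Yes'' means from
every regular semantics into normal defaults without preconditions.
``No'' means from Reiter's semantics into any fail-safe one, unless the
polynomial hierarchy collapses.}
\label{results}
\end{table}

\subsection{Theories Having No Extensions}

Under a fail-safe semantics the empty process can be continued to a
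selected one, so there is always an extension. A theory without
extensions therefore has no faithful translation into such a semantics.
Delgrande and Schaub \cite{DS03} and Janhunen \cite{Jan03} use this
obstruction to separate default logics. The main theorem says that, for
polysize translations from a regular semantics into normal defaults,
there is no other.

\section{Translations}

Throughout this section we fix a regular semantics, of which only
($*$) is used. We give one construction with a parameter $F$ and then
make two choices of $F$.

\subsection{Certification of Processes}

Let $T=\langle D,W\rangle$ be a theory and $F$ a consistent formula,
both over an alphabet $X$. As in \cite{Lib04}, new variables
$c_1,\ldots,c_m$ name a subset of $D$, and the conclusions drawn from
that subset are expressed by
\[
G \;=\; W\wedge\bigwedge_{i=1}^m (c_i\rightarrow\gamma_i).
\]

For a set of variables $Y$, let $\Lit(Y)$ be the set of literals over
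$Y$. An \emph{assignment} is a set $y\subseteq\Lit(Y)$ with exactly one
literal for each variable, and we put $D_y=\{d_i\mid c_i\in y\}$.
Relative to a formula $R$, we call $y$ \emph{refuted} if $y\wedge R$ is
consistent, and \emph{unrefuted} otherwise.

The first lemma is proved by the usual method for replacing an NP
oracle by quantifiers \cite{Sto76,Wra76}: guess the answers, with a
model for each positive one.

\begin{lemma}
\label{certificates}
From $T$ one can compute in polynomial time disjoint sets of new
variables $Y\supseteq\{c_1,\ldots,c_m\}$ and $Z$, and a formula $R$
over $Y\cup Z$, such that the sets $D_y$ for unrefuted assignments $y$
to $Y$ are exactly the sets of defaults of the selected processes of
$T$.
\end{lemma}

\begin{proof}
By ($*$), an oracle algorithm $M$ recognizes the selected processes of
$T$ within $t$ steps, where $t$ is polynomial in the size of $T$. A
query has at most $t$ variables, so a string of $t$ bits can serve as
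an interpretation of it. A \emph{certificate} consists of the bits
$c_i$, a sequence $\Pi$ of distinct defaults, and $t$ oracle replies.
Each reply is either ``inconsistent'', or ``consistent'' together with
an interpretation. Write certificates as bit strings of a fixed
polynomial length, and let $Y$ have one variable per bit.

Given $y$ and a further interpretation $z$, run $M$ on $T$ and $\Pi$
for $t$ steps, taking the replies from $y$. Report an error if
\begin{enumerate}
\item $y$ is malformed, or $D_y$ is not the set of defaults in $\Pi$,
or $M$ does not accept; or
\item a query answered ``consistent'' is false in the interpretation
supplied; or
\item a query answered ``inconsistent'' is true in $z$.
\end{enumerate}
If no $z$ causes an error, every reply used is correct, so $\Pi$ is a
selected process and $D_y$ is its set of defaults. Conversely, a
selected process, with the correct replies and models, gives a $y$ for
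which no $z$ causes an error.

This check takes polynomial time and uses no oracle. So, given $T$, we
can build in polynomial time a Boolean circuit with inputs $y,z$ that
outputs $1$ exactly on errors \cite[Section 6.1]{AB09}. Let $Z$ have a
variable for each bit of $z$ and for each gate. Let $R$ state that each
gate variable equals the gate's function of its inputs and that the
output is $1$ \cite{Tse68}. Then $y\wedge R$ is consistent if and only
if some $z$ causes an error.
\end{proof}

Put $B=R\wedge F$ and $H=\Lit(Y)\cup\{B\}$. The translated theory is
\[
T_F \;=\; \left\langle
\left\{ \frac{:h}{h} \;\middle|\; h\in H \right\},\ G\vee B
\right\rangle .
\]

\begin{lemma}
\label{extensions}
The extensions of $T_F$ are exactly the theories $\Cn(y\wedge B)$ for
refuted $y$ and $\Cn(y\wedge G)$ for unrefuted $y$.
\end{lemma}

\begin{proof}
A sequence of distinct defaults $\frac{:h}{h}$ is a process exactly
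when its consequences are jointly consistent with $G\vee B$. It is then
successful, and it is closed exactly when no other member of $H$ can be
added consistently. So the extensions are generated by $G\vee B$
together with the maximal sets $S\subseteq H$ consistent with it (a
familiar fact \cite{Poo88}, \cite[Theorem 5.1]{MTT97}). By maximality,
such an $S$ contains all literals over $Y$ that hold in a model of
$S\wedge(G\vee B)$. Hence $S$ is $y$ or $y\cup\{B\}$ for some
assignment $y$. Now fix any $y$.

If $y$ is refuted, then $y\wedge B$ is consistent, because $y\wedge R$
and $F$ are consistent and share no variable. It also entails
$G\vee B$. So the one maximal set containing $y$ is $y\cup\{B\}$, and
its extension is $\Cn(y\wedge B)$.

If $y$ is unrefuted, then $y\models\neg B$. So $B$ cannot be added to
$y$, and $y\wedge(G\vee B)$ is equivalent to $y\wedge G$. This is
consistent, since $D_y$ is the set of defaults of a process by
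Lemma~\ref{certificates}. So $y$ itself is maximal, and its extension
is $\Cn(y\wedge G)$.

Either case also shows that the background theory $G\vee B$ is
consistent.
\end{proof}

Forgetting the new variables gives Theorem~1 of \cite{Lib04}, where the
consistency of $F$ is left implicit.

\begin{theorem}
\label{fallback}
For a regular semantics, a theory $T$ over $X$ and a consistent formula
$F$ over $X$, the theory $T_F$ is computable from $T$ and $F$ in
polynomial time. Up to var-equivalence on $X$, its extensions are those
of $T$ and possibly $\Cn(F)$.
\end{theorem}

\begin{proof}
Apply ($\dagger$) to the extensions in Lemma~\ref{extensions}. For
refuted $y$, the formula $(y\wedge R)\wedge F$ is var-equivalent to
$F$. For unrefuted $y$, the formula $y\wedge G$ is equivalent to
$y\wedge W\wedge\cons(D_y)$, and so is var-equivalent to
$W\wedge\cons(D_y)$. By Lemma~\ref{certificates} these last formulae
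generate exactly the extensions of $T$. The same lemma gives the time
bound.
\end{proof}

As an illustration, not needed below, here is a formula $R$ for
Reiter's semantics written without circuits. Let $X_0,\ldots,X_m$ and
$Z$ be new copies of $X$, and let $\phi[X']$ be $\phi$ with $X$ renamed
to $X'$. The set $Y$ consists of the $c_i$, the copies
$X_0,\ldots,X_m$, and variables $p_{ji}$ meaning that $d_j$ precedes
$d_i$. Let $L$ be a formula of cubic size saying that the $p_{ji}$
define a strict linear order on the chosen defaults. Then $R$ is the
disjunction, over all $i$, of the possible mistakes:
\[
\begin{array}{ll}
\neg L\vee\neg G[X_0]
 & \mbox{bad order or bad model;}\\[2pt]
c_i\wedge\bigl(W\wedge\bigwedge_j(p_{ji}\rightarrow\gamma_j)
   \wedge\neg\alpha_i\bigr)[Z]
 & \mbox{precondition not derived;}\\[2pt]
c_i\wedge\neg(G\wedge\beta_i)[X_i]
 & \mbox{justification not witnessed;}\\[2pt]
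\neg c_i\wedge\neg(G\wedge\neg\alpha_i)[X_i]\wedge(G\wedge\beta_i)[Z]
 & \mbox{omission not explained.}
\end{array}
\]

\subsection{Faithful (Extension-Preserving) Translations}

The extra extension $\Cn(F)$ is harmless when $T$ has it already. This
is Liberatore's observation, and it completes the proof of the main
theorem.

\begin{theorem}
\label{main}
Under any regular semantics, the default theories having extensions
admit a polysize faithful translation into normal default theories.
The defaults of the translation can be taken to have no preconditions.
\end{theorem}

\begin{proof}
Find a selected process $\Pi$ of $T$, for instance by exhaustive
search, and let $F=W\wedge\cons(\Pi)$. This formula is consistent, has
size linear in that of $T$, and generates an extension of $T$. By
Theorem~\ref{fallback}, the translation $T\mapsto T_F$ is faithful and
polysize.
\end{proof}

\subsection{Almost-Consequence-Preserving Translations}

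Only the search for $\Pi$ takes more than polynomial time. Again
following \cite{Lib04}, it can be avoided at the price of one extra
literal in each query.

\begin{theorem}
\label{almost}
Fix a regular semantics and let $a$ be a variable not in $T$. The
theory $T_a$, whose defaults are normal and have no preconditions, is
computable in polynomial time. For every $q$ over the variables of $T$,
we have $T\models q$ if and only if $T_a\models a\vee q$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{fallback} with $F=a$ and with $a$ included in $X$.
Since $F$ entails $a\vee q$, we have $T_a\models a\vee q$ exactly when
every extension of $T$ entails $a\vee q$. As $a$ occurs in neither $T$
nor $q$, this is equivalent to $T\models q$.
\end{proof}

\section{Impossibility of Translations}

The theory $T_F$ sends refuted assignments to a fallback. Reiter's
semantics can discard them instead, by a killing default in the style
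of \cite{Got92,CMMT95}. For any formula $R$ over disjoint sets of
variables $Y$ and $Z$, let
\[
K_R \;=\; \left\langle
\left\{ \frac{:l}{l} \;\middle|\; l\in\Lit(Y) \right\}
\cup \left\{ \frac{:R}{\false} \right\},\ \emptyset \right\rangle .
\]

\begin{lemma}
\label{killing}
In Reiter's semantics, the selected processes of $K_R$ are exactly the
sequences that list, in any order, the defaults $\frac{:l}{l}$ for the
literals $l$ of an unrefuted assignment.
\end{lemma}

\begin{proof}
No process contains the default with consequence $\false$. So the
processes list the consistent sets of literals, and all are successful.
Closure says that no literal can be added, so that the set is an
assignment $y$, and that the last default is inapplicable, so that
$y\wedge R$ is inconsistent.
\end{proof}

Recall that $\Delta^p_2=\mathrm{P}^{\mathrm{NP}}$. We use two standard
facts \cite{Sto76,Wra76}. Every language in $\Sigma^p_2$ has the form
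$\{x\mid\exists v\forall z\,\neg Q(x,v,z)\}$, with $Q$ decidable in
polynomial time and the lengths of $v$ and $z$ fixed polynomials in
$|x|$. Also, deciding $\exists Y\forall Z\,\neg R$, that is, whether
some assignment is unrefuted, is $\Sigma^p_2$-complete.

\subsection{Consequence-Preserving Translations}

Liberatore noticed that an extension under a fail-safe semantics can be
found greedily, and used it to decide a single literal. We read a whole
assignment from it. An assignment can be verified afterwards, which is
why the argument covers all of $\Sigma^p_2$.

\begin{theorem}
\label{time}
Suppose that Reiter theories having extensions admit a
consequence-preserving translation, for example a faithful one, into a
fail-safe semantics, computable in polynomial time with an NP oracle.
Then $\Sigma^p_2=\Delta^p_2$.
\end{theorem}

\begin{proof}
Suppose first that $R$ leaves some assignment unrefuted, and let $U$ be
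the disjunction of all such assignments. By Lemma~\ref{killing}, $K_R$
has extensions and $K_R\models U$. So its translation
$\langle D',W'\rangle$ also has $U$ as a skeptical consequence.

Compute this translation. Starting from its empty process, and until
the current process is closed, append any default that gives a
successful process. One always exists, because the current process can
be continued to a selected one, whose prefixes are successful. After at
most $|D'|$ rounds we have a selected process $\Pi$. The formula
$W'\wedge\cons(\Pi)$ is consistent and entails $U$. Find a model of it
by fixing one variable at a time. Its restriction to $Y$ satisfies $U$,
and so is unrefuted. By ($*$), all this takes polynomial time with an
NP oracle; $U$ is never written down.

Now run this procedure on an arbitrary $R$, cutting it off at that time
bound. Accept if it returns an assignment $y$ and the oracle confirms
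that $y\wedge R$ is inconsistent. This decides
$\exists Y\forall Z\,\neg R$ in $\Delta^p_2$.
\end{proof}

A remark in \cite[Section 4.1]{Lib04} extends the lower bound to
\emph{credulous} consequences, those entailed by some extension. It
does not apply to translations that preserve only these. If $T$ has an
extension, Theorem~\ref{fallback} shows that $T_{\true}$ has the same
credulous consequences over $X$ and is computable in polynomial time.

\subsection{Process-Preserving Translations}

As in \cite{Lib04}, we ask whether a given sequence can be continued to
a selected process. Under a fail-safe semantics, this holds exactly
when the sequence is a successful process.

\begin{theorem}
\label{processes}
Suppose that Reiter theories having extensions admit a polysize
process-preserving translation into a fail-safe semantics. Then
$\Sigma^p_2\subseteq\Delta^p_2/\poly$. If the translation runs in
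polynomial time, then $\Sigma^p_2=\Delta^p_2$.
\end{theorem}

\begin{proof}
Let $P=\{x\mid\exists v\forall z\,\neg Q(x,v,z)\}$ be in $\Sigma^p_2$,
and fix $n=|x|$. Encode a circuit for $Q$ by a formula $R_n$, as at the
end of the proof of Lemma~\ref{certificates}. Let $Y$ consist of the
bits of $x$ and $v$ and a new variable $s$, and let
$K=K_{s\wedge R_n}$. Assignments containing $\neg s$ are unrefuted, so
$K$ has extensions. Its translation $K'$ depends only on $n$.

Let $\Pi_x$ list the defaults for $s$ and for the literals spelling
$x$. By Lemma~\ref{killing}, $x\in P$ if and only if $\Pi_x$ can be
continued to a selected process of $K$. This holds if and only if its
image can be so continued in $K'$, that is, if and only if the image is
a successful process. By ($*$) this is a $\Delta^p_2$ test once $K'$ is
known. Supply $K'$ as advice, or compute it if the translation runs in
polynomial time.
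\end{proof}

Both conclusions collapse the polynomial hierarchy. For the first, Yap
\cite{Yap83} proved that $\Sigma^p_2\subseteq\Pi^p_2/\poly$ implies
$\Sigma^p_4=\Pi^p_4$.

\section{Conclusions}

Once a certificate has been chosen, everything that a regular semantics
demands of a process reduces to one consistency test, and one default
can perform that test. Reiter's logic can delete the wrong
certificates, whereas a normal theory must give them some extension.
Finding a suitable one is the only expensive step of the faithful
translation.

We end by recording how the argument relates to earlier work.

\begin{enumerate}
\item The framework and the pattern of results in Table~\ref{results}
are due to Liberatore \cite{Lib04}. So are the formula $G$, the
fallback $F$ with its two uses, the greedy search, and the question of
continuing a process. Our contribution is to replace his simulation by
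Lemmas~\ref{certificates} and~\ref{extensions}. The absence of
preconditions and the conclusion of Theorem~\ref{time} go beyond his
statements.

\item The sequel \cite{Lib07} treats translations between particular
semantics that are bijective on extensions. It also states the collapse
$\Sigma^p_2\subseteq\Pi^p_2$ for polynomial-time translations of that
kind from Reiter's to justified or constrained default logic. Our
translation, like that of \cite{Lib04}, is not bijective.

\item Choosing an assignment by complementary literals and testing it
with one more formula is the device behind the hardness proofs of Nebel
\cite{Neb91}, Gottlob \cite{Got92} and Stillman \cite{Sti92}. Those
reductions transfer a yes-or-no answer. The background theory
$G\vee(R\wedge F)$ makes the same device transfer a whole set of
extensions. The hardness of finding a Reiter extension, which underlies
Theorem~\ref{time}, is studied in \cite{PS92,MR04}.

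\item Marek, Treur and Truszczy\'nski \cite[Theorem 3.1]{MTT97} remove
the preconditions from a normal theory without new variables. They
introduce a default for each set of defaults used in a derivation,
which can mean exponentially many. Theorem~\ref{main} uses new
variables and keeps the size polynomial.
\end{enumerate}

\begin{thebibliography}{CMMT95}

\bibitem[AB09]{AB09}
S.~Arora and B.~Barak.
\newblock {\em Computational Complexity: A Modern Approach}.
\newblock Cambridge University Press, 2009.

\bibitem[AS94]{AS94}
G.~Antoniou and V.~Sperschneider.
\newblock Operational concepts of nonmonotonic logics, part 1: Default
logic.
\newblock {\em Artificial Intelligence Review}, 8(1):3--16, 1994.

\bibitem[CMMT95]{CMMT95}
P.~Cholewi\'nski, W.~Marek, A.~Mikitiuk, and M.~Truszczy\'nski.
\newblock Experimenting with nonmonotonic reasoning.
\newblock In {\em Proc.\ ICLP'95}, pages 267--281, 1995.

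\bibitem[DS03]{DS03}
J.~Delgrande and T.~Schaub.
\newblock On the relation between Reiter's default logic and its
(major) variants.
\newblock In {\em Proc.\ ECSQARU 2003}, pages 452--463, 2003.

\bibitem[DSJ94]{DSJ94}
J.~Delgrande, T.~Schaub, and W.~K. Jackson.
\newblock Alternative approaches to default logic.
\newblock {\em Artificial Intelligence}, 70:167--237, 1994.

\bibitem[FM94]{FM94}
C.~Froidevaux and J.~Mengin.
\newblock Default logics: A unified view.
\newblock {\em Computational Intelligence}, 10:331--369, 1994.

\bibitem[Got92]{Got92}
G.~Gottlob.
\newblock Complexity results for nonmonotonic logics.
\newblock {\em Journal of Logic and Computation}, 2:397--425, 1992.

\bibitem[Jan03]{Jan03}
T.~Janhunen.
\newblock Evaluating the effect of semi-normality on the expressiveness
of defaults.
\newblock {\em Artificial Intelligence}, 144:233--250, 2003.

\bibitem[Lib04]{Lib04}
P.~Liberatore.
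\newblock Where fail-safe default logics fail.
\newblock arXiv:cs/0403032, 2004.

\bibitem[Lib07]{Lib07}
P.~Liberatore.
\newblock Bijective faithful translations among default logics.
\newblock arXiv:0707.3781, 2007.

\bibitem[Luk88]{Luk88}
W.~{\L}ukaszewicz.
\newblock Considerations on default logic: an alternative approach.
\newblock {\em Computational Intelligence}, 4(1):1--16, 1988.

\bibitem[MR04]{MR04}
V.~W. Marek and J.~B. Remmel.
\newblock Answer set programming with default logic.
\newblock In {\em Proc.\ NMR 2004}, 2004.

\bibitem[MTT97]{MTT97}
V.~W. Marek, J.~Treur, and M.~Truszczy\'nski.
\newblock Representation theory for default logic.
\newblock {\em Annals of Mathematics and Artificial Intelligence},
21:343--358, 1997.
\newblock Numbering as in arXiv:cs/9901016.

\bibitem[Neb91]{Neb91}
B.~Nebel.
\newblock Belief revision and default reasoning: Syntax-based
approaches.
\newblock In {\em Proc.\ KR'91}, pages 417--428, 1991.

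\bibitem[Poo88]{Poo88}
D.~Poole.
\newblock A logical framework for default reasoning.
\newblock {\em Artificial Intelligence}, 36:27--47, 1988.

\bibitem[PS92]{PS92}
C.~H. Papadimitriou and M.~Sideri.
\newblock On finding extensions of default theories.
\newblock In {\em Proc.\ ICDT'92}, LNCS 646. Springer, 1992.

\bibitem[Rei80]{Rei80}
R.~Reiter.
\newblock A logic for default reasoning.
\newblock {\em Artificial Intelligence}, 13:81--132, 1980.

\bibitem[Sti92]{Sti92}
J.~Stillman.
\newblock The complexity of propositional default logics.
\newblock In {\em Proc.\ AAAI'92}, pages 794--799, 1992.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
\newblock The polynomial-time hierarchy.
\newblock {\em Theoretical Computer Science}, 3:1--22, 1976.

\bibitem[Tse68]{Tse68}
G.~S. Tseitin.
\newblock On the complexity of derivation in propositional calculus.
\newblock In {\em Studies in Constructive Mathematics and Mathematical
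Logic, Part II}, 1968.

\bibitem[Wra76]{Wra76}
C.~Wrathall.
\newblock Complete sets and the polynomial-time hierarchy.
\newblock {\em Theoretical Computer Science}, 3:23--33, 1976.

\bibitem[Yap83]{Yap83}
C.~K. Yap.
\newblock Some consequences of non-uniform conditions on uniform
classes.
\newblock {\em Theoretical Computer Science}, 26:287--300, 1983.

\end{thebibliography}

\end{document}
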